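# Sharing Evidence in a Race: Communication in the Strategic Wald Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several players privately learn about a common state and race to take a risky action first, as in Bai (2022). This paper asks how far a mediator, with no money and no information of its own, can reduce their mistakes. I take the limit of free information, break ties by lottery, and use $\varepsilon$-equilibria with $\varepsilon$ arbitrarily small. Let $\kappa$ be the prior-weighted cost of a mistake relative to the prize for being first.

With two players, private actions and no reward for priority in the bad state, communication is useless whatever the signals. With $N\ge3$ players, Poisson breakthroughs at rate $a$ and breakdowns at rate $b>Na$, the least expected number of mistakes is of order $\kappa^{-(N-1)b/(b-Na)}$ as the prior becomes pessimistic. Without communication it is at least of order $\kappa^{-b/(b-Na)}$. When $\kappa>1$ and the log-likelihood ratio is a Lévy process without upward jumps, I find the exact exponent at which the best mediator removes mistakes as $N\to\infty$. For Brownian signals the least number of mistakes is $\kappa^{-(1/2+o(1))\sqrt N}$, while without communication it stays bounded away from zero.

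## 1 Introduction

Laboratories that investigate the same conjecture hold, between them, much more evidence than any one of them has. Credit goes to the first to announce, so each is tempted to announce on its own evidence, and some announcements turn out to be false. Firms that test the same technology or survey the same market face the same problem. An obvious remedy is a consortium or a confidential registry, which collects the evidence and tells its members when it is safe to proceed. But a member can invent a negative result to hold the others back, and she can move before she is told to.

Bai (2022) models the tradeoff between speed and accuracy as a strategic Wald problem, in which nothing passes between the players. That paper points out that the fear of being preempted is a cost of information that survives when sampling becomes free. The objective of the present paper is to find how much of this cost communication can remove. I add a mediator who exchanges unverifiable messages with the players over time, and I minimise the expected number of mistaken risky actions over all protocols and all equilibria. Throughout, sampling is free and equilibrium is required up to an arbitrarily small error. Section 5 shows that this is the limit of the game with a small sampling cost.

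The first result is that two rivals gain nothing. Suppose that actions are private and that priority is rewarded only in the good state. Then every equilibrium of every protocol has the same payoffs and error probabilities as an equilibrium without communication. The signals can be arbitrary. The reason is that a player can feed the mediator evidence fabricated from the bad state. This cuts her rival off from her information without changing how often he errs.

The second result is that three rivals can gain a great deal. Take Bai's Poisson signals, with breakdowns more than $N$ times as frequent as breakthroughs, and let the prior become pessimistic. The best protocol then performs, up to a constant factor, like a pool of $N-1$ players' evidence. Exactly one player's worth of evidence is lost to incentives.

The third and main result concerns many players. It covers every stationary technology in which good news arrives without jumps, provided that acting without information is unprofitable. Without communication, mistakes do not vanish as $N$ grows. With communication they do, and I determine the optimal exponent. It ranges from about $\sqrt N/2$ for Brownian signals to $N$ for conclusive bad news. Two rounds of reports and a yes-or-no reply attain it. No protocol does better, even if the mediator observes risky actions and can disclose them as it likes.

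**Related literature.** The single-agent problem is due to Wald (1947), and the preemption game to Fudenberg and Tirole (1985). Hopenhayn and Squintani (2011) and Bobtcheff, Bolte and Mariotti (2017) study preemption with private information. Halac, Kartik and Liu (2017), Bobtcheff, Levy and Mariotti (2021) and Fudenberg and Koh (2026) ask what happens when successes, exits or stops become observable. In this paper the evidence itself is unverifiable and has to be elicited. I use Bai's model but none of that paper's equilibrium results.

The notion of mediation is that of Forges (1986) and Myerson (1986). The closest result is Pavlov (2023). He shows that communication does not change payoffs in the two-bidder all-pay auction with independent private values and no reserve price, and that correlation can help three or more bidders. The constant-sum accounting in my first theorem is in the spirit of that paper and of Moulin and Vial (1978). The difference is that signals here arrive over time and concern a common state, so each player would like to see the other's. Dai and Merotto (2026) determine when mediation is informative in static linear-quadratic games with independent private values. Chen, Nissim and Waggoner (2015) design information sharing among competing searchers.

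Two devices in my protocols are borrowed. The secret random round is familiar from rational secret sharing (Halpern and Teague, 2004), and reports are elicited by a proper scoring rule (Savage, 1971). Since there is no money, the score is paid through the reliability of the mediator's advice.

## 2 The model

### 2.1 Model setup

There are $N\ge2$ players and a state $\omega\in\{H,L\}$, with prior probability $p_0\in(0,1)$ of $H$. Each player observes a private signal process. The signals are independent given the state. Write $P_\omega$ and $E_\omega$ for probability and expectation in state $\omega$.

The safe action $S$ pays zero. The risky action $R$ pays $u_\omega$ to the first player who takes it and $u_\omega-\triangle_\omega$ to later ones. Ties are broken by a fair lottery.

**Assumption 1.** $\triangle_H>0$, $\triangle_L\ge0$ and $u_L<0\le u_H-\triangle_H$.

Information is free, so there is no reason to take $S$ early. Player $i$ chooses the date $T_i\in[0,\infty]$ at which she *acts*, that is, takes $R$. The choice $T_i=\infty$ means that she waits until the state is known and then takes the correct action.

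Let $W_i$ be the probability that she is first in state $H$. Ties at $\infty$ are also broken by lottery, so $\sum_iW_i=1$. Let $\alpha_i=P_L(T_i<\infty)$, and let $\beta_i$ be the probability in state $L$ that she acts and is not first. Her payoff is $p_0(u_H-\triangle_H)+p_0\triangle_HU_i$, where

$$U_i=W_i-\kappa\alpha_i-(\bar\kappa-\kappa)\beta_i,\qquad \kappa=\frac{(1-p_0)(-u_L)}{p_0\triangle_H},\qquad \bar\kappa=\frac{(1-p_0)(\triangle_L-u_L)}{p_0\triangle_H}.$$

I use $U_i$ as the payoff. The prize is one, and a mistake costs $\kappa$ if it is the first and $\bar\kappa\ge\kappa$ otherwise. When $\kappa>1$, acting without information is unprofitable even for a player who is sure to be first.

The *expected number of mistakes* is $A=\sum_i\alpha_i$. The first best has $A=0$, and total welfare falls short of it by an amount between $\kappa A$ and $\bar\kappa A$.

### 2.2 Strategies and equilibrium

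**Definition 1.** A *protocol* has a non-decreasing sequence of dates, with finitely many terms in any bounded interval. At each of them, every player sends a private message to the mediator, who sends each player a private reply. The replies are measurable functions of all messages so far and of a random seed. Actions at that date come after the replies. In a *monitored protocol*, the replies may also depend on who has acted earlier, and when.

Message spaces are arbitrary, and a player can keep sending messages after she acts. Direct conversation is the case in which the mediator forwards messages. The *silent game* has no messages.

A strategy specifies a player's messages and action date as non-anticipating measurable functions of her signal, her replies and a private seed. All seeds are independent of each other, of the state and of the signals. A profile is an *$\varepsilon$-equilibrium* if no player can raise $U_i$ by more than $\varepsilon$. It is an *equilibrium* if this holds with $\varepsilon=0$.

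**Definition 2.** Let
$$A^{\rm com}=\lim_{\varepsilon\downarrow0}\ \inf\{A(\sigma):\sigma\text{ is an $\varepsilon$-equilibrium under some unmonitored protocol}\}.$$
Define $A^{\rm mon}$ in the same way for monitored protocols, and $A^{\rm sil}$ for the silent game.

The limit is taken with $N$ and all other parameters fixed. Clearly $A^{\rm mon}\le A^{\rm com}\le A^{\rm sil}$.

## 3 An illustrative example

Suppose that $\triangle_L=0$ and $\kappa>1$. The only signal is a breakdown, which reveals state $L$ and arrives at rate $b$ in that state. A player without news is willing to act for the whole prize as soon as $\kappa e^{-bt}\le1$. The silent game has an equilibrium in which the players begin to act at random from that date. In it $A=1/\kappa$, so mistakes use up the entire prize.

A mediator could collect reports of breakdowns and advise the players to act if there are none. This fails, because one false report stops all rivals.

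With three players, the mediator can ignore a single report. At a secret random date it advises everyone who has not reported a breakdown to act, provided that at most one player has reported one. A lie now excludes only the liar. Advice is obeyed, because the others are acting at the same moment. It is hard to anticipate, because its date is random. It is wrong only when two players have both missed the bad news. For $\kappa\ge36$ this gives an equilibrium with $A\le24/\kappa^2$, as a special case of Theorem 2.

With two players, ignoring one report leaves nothing to share. The next section shows that no other protocol helps them either.

## 4 Equilibrium analysis

### 4.1 Two players

**Theorem 1.** *Let $N=2$, with arbitrary and possibly different signal processes. Let $\sigma$ be an $\varepsilon$-equilibrium under an unmonitored protocol, where $\varepsilon\ge0$. Then the silent game has a $\big(2\varepsilon+(\bar\kappa-\kappa)\alpha_1\alpha_2\big)$-equilibrium in which each $T_i$ has the same law in state $L$ as under $\sigma$.*

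*If $\triangle_L=0$, then $A^{\rm com}=A^{\rm sil}$, and every equilibrium with communication gives each player the same payoff and error probability as some equilibrium of the silent game.*

The signals are correlated through the state, so one might expect the mediator to check the reports against each other and to punish a suspected liar by withholding advice. When $\triangle_L=0$, the theorem says that no such scheme achieves anything. For two players, Bai's assumption that no messages are exchanged is then without loss for payoffs and error probabilities.

### 4.2 Poisson signals

Now let each player receive breakthroughs at rate $a\ge0$ in state $H$ and breakdowns at rate $b>a$ in state $L$. Let $\kappa\ge1$.

If $b\le Na$, there is nothing for a mediator to repair. Acting only on a breakthrough is an equilibrium, because acting at $t$ without news gains at most $e^{-Nat}$ and costs $\kappa e^{-bt}$. The theorem treats the other case.

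**Theorem 2.** *Let $b>Na$, $\kappa\ge1$ and $\rho=b/(b-Na)$.*

1. *For all $N\ge2$,*
$$A^{\rm sil}\ge\tfrac16(4\bar\kappa)^{-\rho}\qquad\text{and}\qquad A^{\rm mon}\ge\tfrac16(4\bar\kappa)^{-(N-1)\rho}.$$
2. *If $N\ge3$ and $(\kappa/2)^{(N-2)\rho}\ge2N^2\bar\kappa/\kappa$, some unmonitored protocol has an equilibrium with*
$$A\le N(N-1)(\kappa/2)^{-(N-1)\rho}.$$
3. *If $\triangle_L=0$, the silent game has an equilibrium with $A\le N\kappa^{-\rho}$.*

*In particular, for fixed $N\ge3$ and fixed payoffs, $A^{\rm com}$ and $A^{\rm mon}$ are of exact order $\kappa^{-(N-1)\rho}$ as $p_0\to0$.*

Mediation hardly slows the race. A lone player can profitably take the prize at about the date when $e^{(b-Na)t}=\kappa$, so the race has to end by about then. What mediation changes is the amount of evidence behind a decision taken at that date.

### 4.3 Main result

Let $X_t$ be the log-likelihood ratio of $H$ against $L$ generated by one player's signal up to $t$. I identify the signal with $X$.

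**Assumption 2 (gradual good news).** The players' signals have the same law. Under $P_H$, $X$ is a Lévy process that has no upward jumps and is not identically zero. On $\{X_t>-\infty\}$, the law of the path up to $t$ under $P_L$ has density $e^{-X_t}$ with respect to its law under $P_H$.

This allows any mixture of Brownian evidence, inconclusive bad news of any size, and breakdowns, which send $X$ to $-\infty$. The benchmark is that numbers alone do not remove mistakes.

**Proposition 1.** *Under Assumption 2, if $\kappa>1$ and $N\ge256$, then $A^{\rm sil}\ge1/(64\bar\kappa^2)$.*

Define
$$\Psi(\lambda)=\log E_He^{\lambda X_1},\qquad I=E_HX_1,\qquad v_N=\inf_{\lambda>0}\frac{\Psi(\lambda)+NI}{\lambda},\qquad \Gamma_N=\frac{NI}{v_N}.$$

**Theorem 3.** *Suppose Assumption 2 holds. Fix the prior and the payoffs, with $\kappa>1$. As $N\to\infty$,*
$$A^{\rm com}=\kappa^{-(1+o(1))\Gamma_N}\qquad\text{and}\qquad A^{\rm mon}=\kappa^{-(1+o(1))\Gamma_N}.$$
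*Unmonitored protocols with two dates and binary replies attain this rate. Moreover,*
$$\frac{N}{1+2\sqrt N}\le\Gamma_N\le N,$$
*with equality on the left for Brownian signals and on the right when the only signal is a breakdown.*

**Corollary 1.** *With Brownian signals of any precision and $\kappa>1$, $A^{\rm com}=\kappa^{-(1/2+o(1))\sqrt N}$.*

The exponent balances two kinds of mistake. A pool of $N$ players that waits until $t$ errs with probability about $e^{-NIt}$. Meanwhile, a player whose own evidence passes $\log\kappa$ is tempted to act alone. Waiting makes the first kind rarer and the second more common, and the best date is $t=\log\kappa/v_N$. For Brownian signals with unit variance, the two exponents are about $Nt/2$ and $(\log\kappa)^2/(2t)$. Equating them gives the square root.

This calculation leaves out two difficulties. First, a mediator might do better by noticing that someone is close to acting alone, and ending the race early in just that event. The lower bound shows that this is of no use. A player can send a path fabricated from state $H$, keep her equilibrium chance of winning, and use her true evidence on the side.

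Second, a player who may later act alone would like to slow the pool down, so honest reporting needs a strict incentive. The mediator supplies one by occasionally reversing its advice. It withholds good advice more often from pessimistic reporters, and gives bad advice more often to optimistic ones. This works as a small bet on the state.

The profiles I construct are exact equilibria when actions are restricted to a finite grid of dates. They are $\varepsilon$-equilibria in continuous time, and for fixed $N$ the error $\varepsilon$ vanishes as the grid is refined and extended.

The conclusion fails when $\kappa<1$. At date zero nobody has information, so acting then earns at least $(1-\kappa)(1-A)-\bar\kappa A$. Some player earns at most $1/N$, and hence $A$ stays bounded away from zero.

## 5 Vanishing information cost

In Bai's game, a player pays $c>0$ per unit of time until she takes $R$ or $S$. Regard $S$ as $T_i=\infty$, and continue to measure payoffs in units of $p_0\triangle_H$.

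**Proposition 2.** *Let the signals be as in Section 4.2 or 4.3.*

1. *There is $\varepsilon(c)$, tending to zero with $c$, such that every equilibrium of the game with cost $c$, under any monitored or unmonitored protocol, is an $\varepsilon(c)$-equilibrium of the costless game.*
2. *Suppose the costless game has an $\varepsilon$-equilibrium with $A$ mistakes, where $\varepsilon>0$. For all small $c$, the game with cost $c$ and the same protocol has a $4\varepsilon$-equilibrium with at most $A+\varepsilon$ mistakes.*

Thus, as $c\to0$ with $N$ fixed, the lower bounds apply to all exact equilibria of the costly game. The upper bounds are reached by approximate ones.

## 6 Conclusion

When information is cheap, the value of communication in a race depends on the number of rivals and on the way good news arrives. Two rivals gain nothing if priority matters only in the good state. With Poisson signals, frequent breakdowns and a pessimistic prior, $N\ge3$ rivals can use the evidence of $N-1$. With gradual good news and $\kappa>1$, a large group can remove mistakes at the rate given by $\Gamma_N$, and Brownian evidence is the least favourable case. I have not determined the best protocol for a fixed positive sampling cost, or for signals with inconclusive upward jumps.

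## Appendix A. Proof of Theorem 1

Define a silent strategy $s_i$ as follows. Player $i$ privately draws a signal path for her rival $j$ from its law in state $L$, together with seeds for $j$ and for the mediator. She simulates $\sigma$ and the protocol, using these draws and her true signal. She acts when the simulation tells her to.

In state $L$ the simulation has the same law as actual play under $\sigma$. So the law of $T_i$ in that state is unchanged, and so is $\alpha_i$.

Let $s$ be any silent strategy of player $i$. Under the protocol she can deviate as follows. She generates her messages by running $\sigma_i$ on a fictitious path drawn from state $L$, and she acts according to $s$ on her true signal. Her action is not observed. In each state, $T_j$ is then independent of $T_i$ and has the law given by $s_j$. Therefore
$$U_i(s,s_j)\le U_i(\sigma)+\varepsilon\qquad\text{for every silent }s.\tag{1}$$

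Put $d_i=U_i(\sigma)-U_i(s_1,s_2)$. By (1), $d_i\ge-\varepsilon$. Under any profile,
$$U_1+U_2=1-\kappa(\alpha_1+\alpha_2)-(\bar\kappa-\kappa)P_L(T_1<\infty,\,T_2<\infty).$$
Under $(s_1,s_2)$ the last probability is $\alpha_1\alpha_2$. Hence $d_1+d_2\le(\bar\kappa-\kappa)\alpha_1\alpha_2$, which gives $d_i\le\varepsilon+(\bar\kappa-\kappa)\alpha_1\alpha_2$. Substituting in (1),
$$U_i(s,s_j)\le U_i(s_1,s_2)+2\varepsilon+(\bar\kappa-\kappa)\alpha_1\alpha_2 .$$

If $\triangle_L=0$, then $\bar\kappa=\kappa$, and letting $\varepsilon\downarrow0$ gives $A^{\rm sil}\le A^{\rm com}$. If also $\varepsilon=0$, then $d_1=d_2=0$. ∎

## Appendix B. Proof of Theorem 2

Write $g=b-Na$.

**Step 1: lower bounds.** Let $\sigma$ be an $\varepsilon$-equilibrium under a monitored protocol, and define $t$ by $e^{gt}=4\bar\kappa$. Consider this deviation by player $i$. She runs $\sigma_i$ on a fictitious path drawn from state $L$, and follows it in both messages and action. In addition she acts at her first true breakthrough, and at $t$ if she has had no true breakdown. Her expected cost in state $L$ is at most $\bar\kappa(\alpha_i+e^{-bt})$.

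Let $\vartheta$ be the first date at which a rival acts when $i$ merely runs $\sigma_i$ on the fictitious path and no rival receives any news. It depends only on the seeds and on that path.

In state $H$, exclude the event that $\vartheta\le t$ and nobody has a breakthrough by $\vartheta$. Outside this event, the deviator almost surely wins if the first breakthrough is hers and comes by $t$. She also wins if there is no breakthrough by $t$. So she wins with probability at least
$$\frac{1-e^{-Nat}}N+e^{-Nat}-E[e^{-Na\vartheta};\vartheta\le t].$$

Under $\sigma$ in state $L$, her true path has the law of the fictitious one. Someone errs if $\vartheta<\infty$ and no rival has news by $\vartheta$. Hence $A\ge E[e^{-(N-1)b\vartheta};\vartheta\le t]$, and
$$E[e^{-Na\vartheta};\vartheta\le t]\le e^{(nb-Na)t}A\tag{2}$$
holds with $n=N-1$.

In the silent game, $\vartheta=\min_{j\ne i}\vartheta_j$, where $\vartheta_j$ is the date at which $j$ acts without news. Since $\alpha_j\ge E[e^{-b\vartheta_j}]$, summing over $j$ gives (2) with $n=1$.

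Now add the $N$ equilibrium conditions and use $\sum_iU_i\le1$:
$$N\varepsilon+\big(Ne^{(nb-Na)t}+\bar\kappa\big)A\ \ge\ (N-1)e^{-Nat}-N\bar\kappa e^{-bt}\ \ge\ \tfrac N4e^{-Nat}.$$
Since $\bar\kappa\le e^{(nb-Na)t}$, letting $\varepsilon\downarrow0$ gives the bound $\frac16e^{-nbt}=\frac16(4\bar\kappa)^{-n\rho}$.

**Step 2: the protocol.** Define dates $d_k>0$ by $e^{gd_k}=\kappa2^{k-2}$ for $k\ge1$. The mediator secretly draws $k^*$, with $P(k^*=k)=2^{-k}$. At every $d_k$, each player reports whether she has had a breakdown. At $d_{k^*}$, if at most one player reports a breakdown, the mediator *calls* all those who do not. It makes no other calls.

The proposed strategy is to report truthfully, and to act only at a breakthrough or when called with no breakdown. Suppose that the rivals of $i$ use it. In state $H$ they all act by $d_{k^*}$, whatever she reports. In state $L$, whatever her signal and reports, she is called with probability at most $(N-1)e^{-(N-2)bd_1}\le\frac12$.

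It is optimal to act at once after a breakthrough and never to act after a breakdown. In both cases later reports do not affect her payoff. It remains to consider her plan in the absence of news.

Suppose she plans to act uncalled at $t$, and let $k$ be the least index with $t\le d_k$. This action earns at most $2^{1-k}e^{-Nat}$ and costs at least $\kappa e^{-bt}/2$. By the choice of $d_k$ its net value is not positive. She therefore does at least as well by acting only on breakthroughs from that point on.

For a plan with no uncalled action, her payoff has two parts. The first is the value of her breakthroughs, which does not depend on the plan. The second is the sum of the values of the calls that she receives and obeys. A call at $d_k$ has value at least
$$2^{-k}\Big(\frac{e^{-Nad_k}}N-\bar\kappa(N-1)e^{-(N-1)bd_k}\Big).$$
This is non-negative, because $e^{-gd_k}\le2/\kappa$ and $e^{-(N-2)bd_k}\le\kappa/(2N^2\bar\kappa)$. Lying or disobeying only forfeits such terms, so the strategy is a best reply. Finally,
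$$A\le N(N-1)e^{-(N-1)bd_1}=N(N-1)(\kappa/2)^{-(N-1)\rho}.$$

**Step 3: a silent equilibrium.** Let $\triangle_L=0$ and $e^{gt_0}=\kappa b/(b-a)$. Let each player act at a breakthrough, never act after a breakdown, and otherwise act at rate $g/(N-1)$ from $t_0$ on. In state $H$, no rival has acted by $t$ with probability $Q(t)=e^{-(N-1)at-g(t-t_0)^+}$. Planning to act at $t$ without news pays
$$\int_0^tae^{-at'}Q(t')\,dt'+e^{-at}Q(t)-\kappa e^{-bt}.$$
The derivative is $e^{-at}Q'(t)+\kappa be^{-bt}$, which is positive before $t_0$ and zero afterwards. So the profile is an equilibrium, and $A\le Ne^{-bt_0}\le N\kappa^{-\rho}$. ∎

## Appendix C. Preliminaries and proof of Proposition 1

Under Assumption 2, $\Psi$ is finite on $[-1,\infty)$ and $\Psi(-1)\le0$. Let $\varsigma^2$ be the Gaussian variance of $X$ and $\nu$ its Lévy measure under $P_H$. Since $\nu$ is carried by $(-\infty,0)$, the function
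$$\Psi''(\lambda)=\varsigma^2+\int z^2e^{\lambda z}\,\nu(dz)$$
is non-increasing. Thus $0\ge\Psi(-1)\ge-I+\Psi''(0)/2$. It follows that $I>0$ and
$$I\lambda\le\Psi(\lambda)\le I(\lambda+\lambda^2)\qquad(\lambda\ge0).$$
The first inequality is an equality for pure breakdowns, and the second for Brownian signals. Hence $I\le v_N\le I(1+2\sqrt N)$, which proves the claims about $\Gamma_N$ in Theorem 3.

From now on put
$$K=\log\kappa>0,\qquad t_N=K/v_N,\qquad B=NIt_N=K\Gamma_N .$$
The dates $t_N$ are bounded, and $B$ is at least of order $\sqrt N$.

**Lemma 1.**

(a) *For all $t>0$, $P_H(\sup_{t'\le t}X_{t'}>v_Nt)\le e^{-NIt}$.*

(b) *For fixed $\gamma\in(0,1)$ and $t=(1+\gamma)t_N$, $P_H\big(X_t\ge(1+\gamma/2)K\big)\ge e^{-(1+\gamma)B-o(B)}$.*

(c) *As $N\to\infty$, $t^{-1}P_L(-\infty<X_t<-\log N)\to0$, uniformly for $t>0$ in a bounded interval.*

*Proof.* (a) For $x>v_Nt$, choose $\lambda>0$ with $t(\Psi(\lambda)+NI)\le\lambda x$. Doob's inequality for the submartingale $e^{\lambda X}$ gives
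$$P_H\Big(\sup_{t'\le t}X_{t'}\ge x\Big)\le e^{t\Psi(\lambda)-\lambda x}\le e^{-NIt}.$$
Let $x\downarrow v_Nt$.

(b) Suppose the infimum defining $v_N$ is attained at $\lambda$. Then $\Psi'(\lambda)=v_N$, $\lambda\ge NI/v_N=B/K$, and
$$NI=\lambda\Psi'(\lambda)-\Psi(\lambda)=\int_0^\lambda y\Psi''(y)\,dy\ge\lambda^2\Psi''(\lambda)/2.$$
Tilt $P_H$ by $e^{\lambda X_t-t\Psi(\lambda)}$. Under the tilted measure, $X_t$ has mean $(1+\gamma)K$ and variance $V=t\Psi''(\lambda)$. The last display gives $\lambda^2V\le4B$, so $V\to0$. The event $|X_t-(1+\gamma)K|\le2\sqrt V$ has tilted probability at least $3/4$. Its $P_H$-probability is therefore at least $\frac34e^{-(1+\gamma)B-4\sqrt B}$.

If the infimum is not attained, then $\int_0^\infty y\Psi''(y)\,dy\le NI$. This means that $\varsigma=0$ and that $\nu$ has total mass at most $NI$. The drift between jumps is $\lim_{\lambda\to\infty}\Psi(\lambda)/\lambda=v_N$. So $P_H(X_t=v_Nt)\ge e^{-NIt}$.

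(c) Under $P_L$, $X$ is a Lévy process with Lévy measure $e^{-z}\nu(dz)$, sent to $-\infty$ at the constant rate $-\Psi(-1)$. Its finite jumps below $-y$ arrive at a rate that vanishes as $y\to\infty$. With those jumps removed, the Lévy process has second moment at most $C_yt$ for bounded $t$. Apply Chebyshev's inequality, let $N\to\infty$, and then let $y\to\infty$. ∎

**Proof of Proposition 1.** Take a silent $\varepsilon$-equilibrium with $\varepsilon\le1/N$. Let $t^*\in[0,\infty]$ be a median of $\min_jT_j$ in state $H$. Put $y=\log(4\bar\kappa)$, and let $\tau_y$ be the first date at which $X$ reaches $y$. There is no overshoot.

A player who acts at $\tau_y$ if $\tau_y<t^*$, and otherwise waits, earns at least
$$P_H(\tau_y<t^*)\big(\tfrac12-\bar\kappa e^{-y}\big)=\tfrac14P_H(\tau_y<t^*).$$
Some player earns at most $1/N$, so $P_H(\tau_y<t^*)\le8/N$. In particular $t^*<\infty$.

Reaching $2y$ takes two independent passages of positive duration, so $P_H(\tau_{2y}\le t^*)\le64/N^2$. A change of measure gives $P_H(T_j\le t^*)\le64/N^2+e^{2y}\alpha_j$. Summing over $j$ yields $\frac12\le64/N+16\bar\kappa^2A$, which proves the claim. ∎

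## Appendix D. Proof of Theorem 3: the lower bound

Fix $\gamma\in(0,1)$ and let $t=(1+\gamma)t_N$. Suppose that $\sigma$ is an $\varepsilon$-equilibrium under a monitored protocol, with
$$\varepsilon\le e^{-3B},\qquad A\le e^{-(1+3\gamma)B}.$$
I derive a contradiction for all large $N$. All estimates are uniform in $\sigma$ and in the protocol.

**Step 1: the prize is still available at $t$.** Let $\Lambda=\sum_jX^j_t$. In state $H$ it has mean $(1+\gamma)B$ and variance $O(B)$. Whether someone has acted by $t$ depends only on the seeds and on the signals up to $t$. Hence
$$P_H\big(\min_jT_j\le t\big)\le e^{(1+2\gamma)B}A+P_H\big(\Lambda>(1+2\gamma)B\big)=o(1).\tag{3}$$

**Step 2: a deviation.** Choose $i$ with $W_i\le1/N$. She builds a fictitious path. On $[0,t]$ it is an independent draw from $P_H$, and after $t$ it has the increments of her true signal. If she has had a breakdown by $t$, she draws those increments from $P_L$.

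Call it *imitation* when she follows $\sigma_i$ on this path, in both messages and action. Her deviation is to imitate, and also to act at $t$, if she has not yet acted, on the event
$$\mathcal E=\{X^i_t\ge(1+\gamma/2)K\}.$$

In state $H$, play under imitation has the equilibrium law and is independent of $\mathcal E$. By (3), the deviation wins with probability at least
$$P_H(\mathcal E)(1-o(1))+(1-P_H(\mathcal E))W_i\ \ge\ W_i+P_H(\mathcal E)(1-o(1)).$$

In state $L$, the fictitious path has density $e^{X_t}$ with respect to $P_L$. Under imitation, someone therefore acts with probability at most
$$e^{3K}A+P_H(X_t>3K)\le\kappa^3A+e^{-3B},$$
where I used Lemma 1(a) at the date $3t_N$. If nobody acts under imitation, the deviation costs $\kappa$ on $\mathcal E$ and nothing otherwise. Also $\kappa P_L(\mathcal E)\le\kappa^{-\gamma/2}P_H(\mathcal E)$.

Since $U_i(\sigma)\le W_i$, the deviation gains at least
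$$P_H(\mathcal E)\big(1-\kappa^{-\gamma/2}-o(1)\big)-\bar\kappa\big(\kappa^3A+e^{-3B}\big).$$
By Lemma 1(b), this exceeds $\varepsilon$ for large $N$, which is the contradiction. So for every $\gamma$, $A^{\rm mon}\ge e^{-(1+3\gamma)B}$ when $N$ is large. ∎

## Appendix E. Proof of Theorem 3: the upper bound

I first restrict actions to a finite grid of dates. Steps 1 and 2 define the protocol and a class of *compliant* strategies. Steps 3 and 4 show that a player whose rivals comply has a compliant best reply. Step 5 finds a fixed point, and Step 6 returns to continuous time.

### Step 1: the protocol

Fix $\gamma\in(0,1/4)$. Choose $\mu\in(0,1)$ with $\Psi(-\mu)\le-\mu I(1-\gamma/2)$, and an integer $M\ge2+2/\mu$. Put
$$t_1=(1-\gamma)t_N,\qquad t_2=Mt_1,\qquad C=MK,$$
$$D=NIt_1,\qquad \theta=(1-\gamma)D,\qquad \eta=e^{-(1-2\gamma)D}.$$
Until Step 6, action dates are restricted to $\{0,\delta,2\delta,\dots,\bar t\}\cup\{\infty\}$, where $t_1/\delta$ is an integer and $\bar t>t_2$.

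Throughout, $N$ is large. The symbol $\mathrm{neg}$ denotes a *negligible* quantity, one whose absolute value is at most $e^{-c'D}$ for some $c'>0$. Constants, and the meaning of "large", never depend on the grid, the strategies or the history. Since $D$ is at least of order $\sqrt N$, a power of $N$ times a negligible quantity is negligible.

At $t_1$ and $t_2$, each player reports a number from a finite subset of $[-\log N,C]$. This set contains $-\log N$ and comes within $N^{-2}$ of every point of the interval. The only reply is a call or the absence of one.

The mediator secretly skips round 1 with probability $1/N$. It holds round 2 if round 1 was skipped, or if round 1 gave a negative verdict and nobody was called. A round that is not held produces no calls.

In a round that is held, the *verdict* is positive if the reports sum to at least $\theta$, and negative otherwise. By default, everyone is called after a positive verdict and nobody after a negative one. In round $k$, the default is *reversed* for a player who reported $r$ with probability
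$$\frac{N\eta e^{-r/2}}{w_k^H}\ \text{ after a positive verdict},\qquad \frac{\eta e^{r/2}}{\kappa w_k^L}\ \text{ after a negative verdict},$$
where $w_1^H=w_1^L=1-1/N$, $w_2^H=1/N$ and $w_2^L=1$. All these probabilities are at most $N^3\eta$. The reversal for player $j$ occurs when an independent uniform variable $\xi_k^j$ falls below the stated probability.

Each player is called at most once. Whatever she reports, she is called at $t_1$, called at $t_2$, or never called, each with positive probability in both states.

### Step 2: compliant strategies

For each player, let $\zeta$ be the first date at which her signal reaches $K$ within $[0,t_1]$, or reaches $C$ within $[0,t_2]$. Put $\zeta=\infty$ if there is no such date. By Lemma 1(a) and a change of measure,
$$P_L(\zeta<\infty)\le P_H(\zeta<\infty)\le2e^{-D}.$$

**Definition 3.** A strategy is *compliant* if, almost surely, the following hold at all dates $t\le t_2$ with $t<\zeta$.

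- (C1) She does not act unless she has been called.
- (C2) If she is called at $t_k$ and $e^{X_{t_k}}\ge N^5\eta$, she acts at once.
- (C3) Suppose she was not called before $t_k$. If $X_{t_k}\ge-\log N$, her report is within $1/N$ of $X_{t_k}$. If $X_{t_k}=-\infty$, it is $-\log N$.

Fix a player $i$ whose rivals comply. Let $r_k^j$ be the report that rival $j$ sends at $t_k$ if not called earlier. Given the state, these reports are independent across rivals. Define
$$G_k=\Big\{\sum_{j\ne i}r_k^j+C\ge\theta\Big\},\qquad F_k=\Big\{\sum_{j\ne i}r_k^j-\log N<\theta\Big\}.$$
Whatever $i$ reports, verdict $k$ is negative outside $G_k$ and positive outside $F_k$.

Call a player *regular* if $\zeta=\infty$ and, for both $k$, $e^{X_{t_k}}\ge N^5\eta$ and $\xi_k>N^3\eta$. Since $P_H(e^{X_t}<z)\le z$, a player is irregular in state $H$ with probability at most $6N^5\eta$.

**Lemma 2.** *$P_H(F_1)$ is negligible. Each of $P_L(G_1)$, $P_L(G_2)$, $P_H(F_2)$ and $P_H(F_1\cap\{\text{some rival is irregular}\})$ is $\eta\cdot\mathrm{neg}$.*

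*Proof.* Let $\pi_k=P_L(-\infty<X_{t_k}<-\log N)$. By Lemma 1(c), $\pi_k=o(t_1)$. A change of measure gives $P_H(X_{t_k}<-\log N)\le\pi_k/N$. Also $1/N=o(t_1)$. So (C3) gives
$$E_Le^{r_k^j}\le e^{1/N}+\tfrac1N+e^C(2e^{-D}+\pi_k)\le1+o(t_1),$$
$$E_He^{-\mu r_k^j}\le e^{1/N}e^{t_k\Psi(-\mu)}+2Ne^{-D}+\pi_k\le e^{t_k\Psi(-\mu)+o(t_1)}.$$
Markov's inequality and independence now give
$$P_L(G_k)\le e^{-(1-\gamma)D+o(D)},\qquad P_H(F_k)\le e^{\mu\theta+Nt_k\Psi(-\mu)+o(D)}.$$
By the choice of $\mu$ and $M$, the second bound is at most $e^{-\mu\gamma D/2+o(D)}$ for $k=1$, and at most $e^{-D+o(D)}$ for $k=2$.

Finally, for any rival $j$, the event $F_1$ implies $\sum_{l\ne i,j}r_1^l<\theta+2\log N$. The same calculation shows that this has negligible probability in state $H$. It is independent of whether $j$ is regular. Multiply by $6N^5\eta$ and sum over $j$. ∎

Suppose that all rivals are regular, $F_2$ does not occur and $\xi_1^i>N^3\eta$. Then all rivals act together, at $t_1$ or at $t_2$. Combining this observation with Lemma 2 gives, whatever $i$ reports,
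$$P_H(\text{no rival acts by }t_2)\le7N^6\eta,\tag{4}$$
$$P_H(i\text{ is not called at }t_1)\le2/N,\qquad P_L(i\text{ is ever called})=O(\eta).\tag{5}$$

### Step 3: a best reply obeys

Take any best reply of player $i$; Step 5 shows that one exists. Modify it so that after a breakdown she reports $-\log N$ and never acts. It remains a best reply.

Consider a private history at which she has not acted and $X_t=x$ is finite. Let $m$ be the event that her past reports lead to the replies she has received. By Bayes' rule, she evaluates a continuation by
$$J=E_H[\text{share of the prize};m]-e^{-x}E_L[\text{cost of a mistake};m].$$
A best reply maximises $J$ at almost every history that it reaches. Never acting gives $J\ge0$.

*Condition (C1).* If $t<t_1$ and $t<\zeta$, acting gives $J\le1-\kappa e^{-x}<0$. If $t_1\le t\le t_2$, $t<\zeta$ and she is uncalled, then by (5) acting gives $J\le2/N-\kappa e^{-C}/2<0$.

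*Condition (C2).* Suppose she is called at $t_k$ and $e^x\ge N^5\eta$. In state $H$, with probability at least $1/N-\mathrm{neg}$, everyone is called at $t_k$ and all rivals are regular. By (5), acting at once gives $J\ge1/(2N^2)-O(N^{-5})$. If she does not act, she can win only when $F_k$ occurs or some rival is irregular, so $J\le\mathrm{neg}$. Hence she acts.

*Late actions.* Take a history at a date $t\le t_2$ at which she is uncalled. Let $q$ be the probability in state $L$ that her continuation prescribes acting after $t_2$ if she is never called. Cancelling these actions loses at most $7N^6\eta$, by (4). It saves at least $\kappa e^{-x}q/2$, by (5). Therefore
$$q\le14e^xN^6\eta.\tag{6}$$

### Step 4: a best reply reports truthfully

Consider her report at $t_k<\zeta$, when she has not been called earlier and $x=X_{t_k}\in[-\log N,C]$. Hold fixed the rest of her best reply, as a function of her signal, seed and replies. It satisfies (C1), (C2) and (6). Let $J(r)$ be the value of reporting $r$ and then following it.

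**Lemma 3.** *There is $J_0$, independent of $r$, such that*
$$J(r)=J_0-\eta\big(e^{-r/2}+e^{-x}e^{r/2}\big)+\eta\cdot\mathrm{neg}.$$

*Proof.* In each state I compare actual play with a reference play. The reference play uses the same random variables and does not depend on $r$.

*State $H$.* In the reference play, verdict $k$ is forced to be positive and her default in round $k$ is not reversed.

First consider the event $F_k$. For $k=2$ it has probability $\eta\cdot\mathrm{neg}$. For $k=1$, her share is $1/N$ in both plays whenever all $N$ players are regular and $F_2$ does not occur. Given her history, she is herself irregular with probability at most $e^{-D}+N^6\eta+2N^3\eta$, independently of $F_1$. Here the first term comes from Lemma 1(a), since $C-x>v_N(t_2-t_1)$. With Lemma 2, the event $F_k$ thus contributes $\eta\cdot\mathrm{neg}$ to the difference between the plays, for both $k$.

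Outside $F_k$, the plays differ only if round $k$ is held and her default is reversed. Round $k$ is held with probability $w_k^H+\mathrm{neg}$. The variable $\xi_k^i$ is independent of this event, of $F_k$ and of the rivals' regularity. If all rivals are regular, they act at $t_k$, and by (C1) and (C2) the reversal lowers her share from $1/N$ to zero. Her expected loss is therefore
$$\frac{N\eta e^{-r/2}}{w_k^H}\Big(\frac{w_k^H}N+\mathrm{neg}\Big)=\eta e^{-r/2}+\eta\cdot\mathrm{neg}.$$

*State $L$.* In the reference play, verdict $k$ is forced to be negative and her default in round $k$ is not reversed. The event $G_k$ contributes $\eta\cdot\mathrm{neg}$.

Outside $G_k$, the plays differ only if round $k$ is held and her default is reversed. Round $k$ is held with probability $w_k^L+\mathrm{neg}$. After the reversal she acts, by (C2). She pays exactly $\kappa$ unless a rival acts by $t_k$. That requires $G_1$, or $G_2$, or a rival with $\zeta<\infty$ or with a uniform variable below $N^3\eta$. These events have negligible probability and are independent of $\xi_k^i$.

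In the reference play she acts only if her own $\zeta$ is finite, or she is called in a later round, or she acts uncalled after $t_2$. These events are also independent of $\xi_k^i$. They have negligible probability by Lemma 1(a), Lemma 2 and (6). Her expected extra cost is therefore
$$\frac{\eta e^{r/2}}{\kappa w_k^L}\big(\kappa w_k^L+\mathrm{neg}\big)=\eta e^{r/2}+\eta\cdot\mathrm{neg}.$$
Multiplying by $e^{-x}\le N$ and adding the two states proves the lemma. ∎

The bracket in Lemma 3 equals $2e^{-x/2}\cosh((r-x)/2)$. Suppose $|r-x|>1/N$. Switching to a report within $N^{-2}$ of $x$ then gains at least
$$\frac{\eta e^{-C/2}}{5N^2}-\eta\cdot\mathrm{neg}>0.$$
So (C3) holds, and the best reply is compliant.

### Step 5: existence and the number of mistakes

On the grid, a player makes finitely many choices from finite sets. Describe her strategy by a finite family $(y_h)$, where $h$ runs over sequences of her own choices and replies. Here $y_h$ is the probability, given her signal path, that she makes the choices in $h$ when she receives the replies in $h$.

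The $y_h$ are adapted, take values in $[0,1]$ and satisfy linear consistency conditions. Every such family defines a strategy. The strategies therefore form a convex weak\*-compact subset of a finite product of copies of $L^\infty(P_L)$. Compliance says that certain $y_h$ vanish on certain sets, so the compliant strategies form a non-empty, convex and compact subset.

By conditional independence, payoffs are multi-affine functions of the finitely many numbers $E_\omega y^j_h$. Since $P_H\ll P_L$ on $[0,\bar t\,]$, payoffs are jointly weak\*-continuous. In particular, best replies exist.

Map each compliant strategy to the set of compliant strategies that are best replies, among all grid strategies, to $N-1$ copies of it. This correspondence has convex values and a closed graph. Its values are non-empty by Steps 3 and 4. The theorem of Fan (1952) and Glicksberg (1952) states that such a correspondence, from a non-empty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point. The fixed point is an exact symmetric equilibrium of the grid game.

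In this equilibrium, a player errs only if $\zeta<\infty$, or she is called, or she acts uncalled after $t_2$. By (5), and by (6) at date zero,
$$A=O(N^7\eta)\le e^{-(1-2\gamma)(1-\gamma)B+o(B)},\tag{7}$$
uniformly in the grid.

### Step 6: continuous time

Fix $N$, and let $s$ be any continuous-time deviation against this equilibrium. I construct a grid strategy that does almost as well.

The player draws a path of length $\delta$ from $P_H$ and appends her true signal to it. At each grid date $t$, she knows the resulting path up to $t+\delta$. No reply arrives in $(t,t+\delta)$. She can therefore run $s$ on this path, send its reports, and act at $t$ whenever $s$ would act in $[t,t+\delta)$. At $\bar t$, if she has not acted, she also acts when $X_{\bar t}>0$.

In state $H$ the constructed path has law $P_H$. In state $L$ its law is within total variation distance $d(\delta)=E_H(1-e^{-X_\delta})^+$ of $P_L$. Her action does not affect her rivals. Moving an action earlier never lowers her share and never raises her cost. The grid strategy thus earns at least the payoff of $s$ minus
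$$\varepsilon=\bar\kappa\,d(\delta)+P_H(X_{\bar t}\le0)+\bar\kappa P_L(X_{\bar t}>0).$$
So the grid equilibrium is an $\varepsilon$-equilibrium in continuous time.

We have $d(\delta)\to0$ as $\delta\to0$. The two probabilities are at most $e^{\bar t\Psi(-1/2)}$, and $\Psi(-1/2)<0$ by convexity. Hence $\varepsilon\to0$ as $\delta\to0$ and $\bar t\to\infty$, and (7) bounds $A^{\rm com}$. Since $\gamma$ is arbitrary and $A^{\rm mon}\le A^{\rm com}$, this and Appendix D prove Theorem 3. ∎

## Appendix F. Proof of Proposition 2

To *truncate* a strategy at $t$ is to follow it through $t$ and then, if she has not acted, to take $R$ at $t$ when $X_t>0$ and $S$ otherwise. For both kinds of signal,
$$e(t)=P_H(X_t\le0)+P_L(X_t>0)\to0\qquad\text{as }t\to\infty.$$

1. Since $u_H\ge\triangle_H$, any profile pays no more in the costly game than in the costless one. Any deviation in the costless game can be truncated at $t$ and used in the costly game, at a loss of at most $C_0(ct+e(t))$. The constant $C_0$ depends only on the payoffs and the prior. So we may take $\varepsilon(c)=C_0\inf_t(ct+e(t))$.

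2. Let $\sigma$ be the given profile, and let $\pi(t)=P_H(\min_jT_j\ge t)$. In the costless game, a player who alone truncates at $t$ gains at least $(1-1/N)\pi(\infty)-O(e(t))$. Hence $\pi(\infty)\le2\varepsilon$.

   Now let all players truncate at $t$ in the costly game. Each earns at least $U_i(\sigma)-\pi(t)-O(ct+e(t))$, and mistakes rise by at most $Ne(t)$. Against truncated rivals, actions after $t$ win with probability $O(e(t))$, and play through $t$ differs from play against $\sigma_{-i}$ only by extra rival actions at $t$. A deviation therefore earns at most $U_i(\sigma)+\varepsilon+O(e(t))$. Choose $t$ large and then $c$ small. ∎
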